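\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\newcommand{\BB}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\wb}{\bar w}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{lip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Minimax estimation of the adjustment coefficient]{Minimax estimation of the adjustment coefficient for dependent risk processes}
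\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the adjustment coefficient of a stationary risk process can be estimated from $N$ observations when only a rate of decay of its dependence is known. For $\Psi$-mixing increments that are bounded below and have enough exponential moments, the minimax risk is $(\log N)^{-1}\sup_\ell\Psi(\ell)N^{-e^{-\lambda\ell}}$, up to constants and an arbitrarily small change in $\lambda$. Here $\lambda$ bounds the product of the adjustment coefficient and the mean profit, and is assumed to be attained by an i.i.d.\ member of the model. In particular, no strictly positive mixing bound gives a polynomial rate. For bounded increments, we find the exact order of the risk under regular exponential or super-exponential weak dependence, and for Bernoulli shifts with summable polynomial continuity coefficients. One estimator attains all these rates.
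\end{abstract}
\maketitle

The adjustment coefficient is the exponential rate at which the ruin probability decreases with the initial reserve. For i.i.d.\ claims with light enough tails, it can be estimated from $N$ observations at the rate $N^{-1/2}$, see \cite{PGE}. For dependent claims it is the positive zero $w^d$ of the limiting cumulant generating function \cite{GW,MP}, and Duffield et al.\ \cite{DLORT} proposed to estimate this function from block sums. Cossette, Marceau and Maume-Deschamps \cite{CMM} proved that the block estimator is consistent under geometric weak dependence, for growing blocks of length $o(\log N)$. They give no rate, and they raise the questions of the block length and of a central limit theorem. Duffy and Meyn \cite{DM} ask for the statistical limits of the problem, and obtain large deviation principles for bounded i.i.d.\ blocks and for finite Markov chains; see also \cite{DW,RAT}. Logarithmic rates are known for estimating the tail exponent of an unknown marginal law \cite{HTV,ZG}. The slow rates found here have a different cause: they occur for bounded claims, and come from the dependence alone.

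In \cite{CMM} the statistician knows a speed of mixing and nothing else about the dependence. Our objective is to find the best accuracy this information allows, in the three families of processes studied there. The models are defined precisely in Section \ref{setting}. They consist of stationary sequences whose mean profit $\mu$ is bounded below and whose coefficient $w^d$ is bounded above, and each must contain a suitable i.i.d.\ sequence.

The main result concerns $\Psi$-mixing increments, bounded below and with enough exponential moments, such that $w^d\mu\le\lambda$. Up to constants and an arbitrarily small change in $\lambda$, the minimax risk is
\begin{equation*}
\rho_N(\lambda)=\frac1{\log N}\,\sup_{\ell\ge1}\ \Psi(\ell)\,N^{-e^{-\lambda\ell}} .
\end{equation*}
This holds for every positive non-increasing bound $\Psi(\ell)\to0$. For $\Psi(\ell)=e^{-\kappa\ell}$ the risk is $(\log N)^{-1-\kappa/\lambda+o(1)}$, and for no such bound is it polynomially small. The heuristic is as follows. A sample of size $N$ contains stretches that look like a path to ruin only up to a length of order $\log N$. In such a stretch, the longest period of ordinary behaviour has length about $\log\log N/(w^d\mu)$. The mixing condition can be used only across these periods.

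For bounded increments with weak dependence coefficients $O(e^{-G(k)})$, where $G(k)/k$ is non-decreasing and $G$ is doubling, the risk has the order of $\min\{1,\sum_k(\log N+G(k))^{-1}\}$. So under the geometric hypothesis of \cite{CMM} no estimator is uniformly consistent. For bounded Bernoulli shifts with continuity coefficients $O(k^{-a})$, $a>1$, the order is $(\log N)^{-a}$.

The plan is the following.
\begin{itemize}
\item Section \ref{setting} defines the dependence coefficients and the three models.
\item Section \ref{lim} shows how well sums of a given length determine the limiting cumulant generating function.
\item Section \ref{est} defines the estimator and proves the main results, Theorems \ref{thP}, \ref{thW} and \ref{thB}.
\item Section \ref{ex} gives examples and an application to ruin probabilities.
\end{itemize}

\section{Setting}\label{setting}

Let $X=(X_i)_{i\in\Z}$ be a strictly stationary real sequence, $X_i$ being the net loss of year $i$. Put $Y_0=0$, $Y_n=X_1+\dots+X_n$ and $\mu=-\E X_1$. The ruin event for the reserve $u$ is $R_u=\{Y_n>u\text{ for some }n\ge1\}$. We write $f\in\FF_{\le n}$, resp.\ $f\in\FF_{>n}$, if $f$ is a measurable function of $(X_i)_{i\le n}$, resp.\ of $(X_i)_{i>n}$. A \emph{weight} is a non-negative integrable random variable.

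\subsection{Dependent processes}
For $k\ge1$, $\Psi_X(k)$ is the least constant such that
$$|\E(fg)-\E f\,\E g|\le\Psi_X(k)\,\E|f|\,\E|g|$$
for all integrable $f\in\FF_{\le0}$ and $g\in\FF_{>k-1}$. The sequence is $q$-dependent if $\Psi_X(q+1)=0$, and finitely dependent if this holds for some $q$.

The coefficient $\eps_X(k)$ of $\eta$-weak dependence \cite{book} is the least constant such that
\begin{multline*}
|\cov(f(X_{i_1},\dots,X_{i_u}),g(X_{j_1},\dots,X_{j_v}))|\\
\le\eps_X(k)\big(u\lip(f)\|g\|_\infty+v\|f\|_\infty\lip(g)\big)
\end{multline*}
for all $i_1<\dots<i_u\le j_1-k$, $j_1<\dots<j_v$, and all bounded $f,g$ that are Lipschitz for the $\ell^1$ distance.

A causal Bernoulli shift is a sequence $X_n=H(\xi_n,\xi_{n-1},\dots)$ with $(\xi_n)$ i.i.d. Its continuity coefficient $d_k$ is the supremum of $|H(x)-H(x')|$ over pairs $x,x'$ whose first $k$ coordinates agree. Replacing the innovations up to time $i_u$ by an independent copy shows that $\eps_X(k)\le d_k$.

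\subsection{Adjustment coefficient}
Let
$$M_n(t)=\E e^{tY_n},\qquad c_n(t)=\frac1n\log M_n(t),\qquad c(t)=\lim_{n\to\infty}c_n(t).$$
Fix positive constants $B,\mu_0,\wb,\Delta$ and $K\ge1$. We call $X$ \emph{admissible} if $X_1\ge-B$, $\mu\ge\mu_0$, and $c$ exists and is finite on $[0,\wb]$, takes a negative value there and has a zero in $(0,\wb]$. By convexity this zero is unique. It is the adjustment coefficient $w^d$. For an i.i.d.\ sequence we also denote it by $w^i$.

\subsection{Models}
\begin{defi}
We consider three sets of admissible sequences.
\begin{enumerate}
\item Let $\lambda>0$, and let $\Psi(k)$, $k\ge1$, be finite, positive, non-increasing and tend to $0$. The model $\PP$ is given by
$$\Psi_X\le\Psi,\qquad \E e^{3\wb X_1}\le K,\qquad w^d\mu\le\lambda .$$
The set of its $q$-dependent members is $\PP_q$.
\item Let $G>0$ be such that $G(k)/k$ is non-decreasing and $G(2k)\le DG(k)$ for a constant $D$. The model $\WW$ is given by $|X_1|\le B$ and $\eps_X(k)\le\Delta e^{-G(k)}$ for $k\ge1$.
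\item Let $a>1$. The model $\BB$ consists of the Bernoulli shifts with $|H|\le B$ and $d_k\le\Delta k^{-a}$ for $k\ge1$.
\end{enumerate}
\end{defi}

The minimax risk of a model $\mathcal C$ is
$$\RR_N(\mathcal C)=\inf_T\ \sup_{X\in\mathcal C}\ \E|T(X_1,\dots,X_N)-w^d|,$$
where the infimum is over all measurable $T$. The lower bounds need the following non-degeneracy condition.

\medskip
\noindent(I) \emph{The model contains an i.i.d.\ sequence. For $\PP$ this sequence satisfies $w^i\mu=\lambda$, and for $\BB$ it satisfies $\mu>\mu_0$.}
\medskip

Any bounded law with negative mean that charges $(0,\infty)$ provides such a sequence, for a suitable choice of the constants.

Constants, denoted by $C$ when their value does not matter, may depend on the model and on parameters that have been fixed. They never depend on $N$, on $t$, or on the member of the model. The same applies to the thresholds implied by the word ``large''.

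\section{Limit results}\label{lim}

Even for a finite Markov chain, $c_r-c$ is usually of order $1/r$, because of the two ends of the block. We remove this term by Richardson extrapolation, and study
$$c_r^*(t)=2c_{2r}(t)-c_r(t)=\frac1r\log\frac{M_{2r}(t)}{M_r(t)} .$$
Recall that if $|u(i+j)-u(i)-u(j)|\le\omega$ for all $i,j\ge1$, then $u(n)/n$ converges and $|u(i)-i\lim u(n)/n|\le\omega$ for all $i$. With $u(i)=\log(M_{r+i}/M_r)$ this gives
\begin{equation}\label{cross}
|c_r^*(t)-c(t)|\le\frac1r\sup_{i,j\ge1}\left|\log\frac{M_{i+r+j}(t)}{M_{i+r}(t)}-\log\frac{M_{r+j}(t)}{M_r(t)}\right| .
\end{equation}
We shall also need constants $t_0\in(0,\wb]$ and $c_0>0$ such that, throughout the model,
\begin{equation}\label{neg}
c(t_0)\le-c_0 .
\end{equation}

\subsection{$\Psi$-mixing processes}
Put $\psi_1=1+\Psi(1)$, and fix $k_0$ with $\Psi(k_0)\le1/4$. The first two lemmas are uniform versions of classical arguments, see \cite{Bryc} and \cite{Ibr}.

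\begin{lem}\label{apriori}
Assume $\Psi_X\le\Psi$, $X_1\ge-B$, $\mu\ge\mu_0$ and $\E e^{3\wb X_1}\le K$. Then $c$ exists, is $C$-Lipschitz on $[0,\wb]$ and satisfies \eqref{neg}. There are constants $A\ge1$ and $n_0$ such that
\begin{equation}\label{quasi}
A^{-1}\,\E f\,\E g\le\E\big(fe^{tY_n-nc(t)}g\big)\le A\,\E f\,\E g
\end{equation}
for $t\in[0,\wb]$, $n\ge n_0$ and all weights $f\in\FF_{\le0}$, $g\in\FF_{>n}$. For $g=1$ this holds for all $n\ge0$.
\end{lem}

\begin{proof}
Let $0\le t\le3\wb$. We have $M_1\le K$ and $M_{n+m}\le\psi_1M_nM_m$. So $c$ exists and $-tB\le c(t)\le\log(\psi_1K)$. Convexity gives the Lipschitz bound on $[0,\wb]$.

Clearly $\E(fe^{tY_n}g)\le\psi_1^2M_n\E f\,\E g$. For $n\ge n_0=2k_0+1$, bound the first $k_0$ and the last $k_0$ increments below by $-B$. This gives
$$\E(fe^{tY_n}g)\ge(3/4)^2e^{-2k_0tB}M_{n-2k_0}\,\E f\,\E g\ge C^{-1}M_n\,\E f\,\E g .$$
In particular $(M_n/C)^j\le M_{jn}\le(\psi_1M_n)^j$ for all $j$, so $|\log M_n-nc|\le C$. This proves \eqref{quasi}. For $g=1$ and $n<n_0$, use $e^{-tnB}\E f\le\E(fe^{tY_n})\le(\psi_1K)^n\E f$.

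H\"older's inequality, applied to the $k$ residue classes of indices modulo $k$, gives $M_{nk}(t)\le[(1+\Psi_X(k))M_1(kt)]^n$. Hence
\begin{equation}\label{holder}
c(t)\le k^{-1}\log\big[(1+\Psi_X(k))M_1(kt)\big].
\end{equation}
Since $M_1(s)\le1-\mu_0s+Cs^2$ on $[0,\wb]$, we can fix $s>0$ with $M_1(s)\le1-\mu_0s/2$. Choose $k$ with $\Psi(k)\le\mu_0s/2$. Then \eqref{neg} holds with $t_0=s/k$.
\end{proof}

\begin{lem}\label{var}
Assume $\Psi_X\le\Psi$, and let $\zeta_i=\phi(X_{i+1},\dots,X_{i+n})$ be square integrable. Then
$$\Big\|\frac1m\sum_{i=1}^{m}\zeta_i-\E\zeta_0\Big\|_2\le Cn\,m^{-1/3}\|\zeta_0\|_2 .$$
\end{lem}

\begin{proof}
Let $v_j$ be the largest $L^2$ norm of a centred sum of at most $2^j$ consecutive $\zeta_i$. Cut a sum of at most $2^{j+1}$ terms into two such sums, and shift the second by $n+k_0$. The shift changes it by at most $2(n+k_0)\|\zeta_0\|_2$ in $L^2$, and the two sums then have correlation at most $1/4$. So $v_{j+1}\le\sqrt{5/2}\,v_j+2(n+k_0)\|\zeta_0\|_2$. The result follows because $\sqrt{5/2}<2^{2/3}$.
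\end{proof}

The next proposition is the main estimate behind the upper bound.

\begin{prop}\label{biasP}
Let $\lambda_2>\lambda$. There is $s_0>0$ such that, for every large $\ell_0$, every $X\in\PP$, $r\ge2n_0$ and $0\le t\le\min(\wb,w^d+s_0)$,
$$|c_r^*(t)-c(t)|\le\frac Cr\Big(\exp(-re^{-\lambda_2\ell_0})+\sup_{\ell>\ell_0}\Psi_X(\ell)\exp(-re^{-\lambda_2\ell})\Big).$$
Moreover $|c_r^*-c|\le C/r$ on the whole of $[0,\wb]$.
\end{prop}

To prove it we measure the memory that survives exponential tilting. For fixed $t$ and $n\ge n_0$, let
$$\omega_n=\sup\left|\frac{\E(fe^{tY_n}g)}{\E(fe^{tY_n})}-\frac{\E(f'e^{tY_n}g)}{\E(f'e^{tY_n})}\right| ,$$
the supremum being over weights $f,f'\in\FF_{\le0}$ and $g\in\FF_{>n}$ of mean one. By \eqref{quasi} both ratios lie in $[A^{-2},A^2]$. Absorbing $e^{tX_1}$ into $f$ and $f'$ shows that $\omega_{n+1}\le\omega_n$.

\begin{lem}\label{step}
Let $\lambda_1>\lambda_0>0$. There is $\kappa\in(0,1)$ such that, for large $\ell$, every $X\in\PP$, $n\ge n_0$ and $t\in[0,\wb]$ with $t\mu+c(t)\le\lambda_0$,
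$$\omega_{n+\lfloor\ell e^{\lambda_1\ell}\rfloor}\le(1-\kappa)\,\omega_n+C\,\Psi_X(\ell+1).$$
\end{lem}

\begin{proof}
We use a minorization in the manner of Doeblin. To reach the sharp exponent we let the remainder change sign. Put $\delta=e^{-\lambda_1\ell}$, $J=\lfloor1/(3A^3\delta)\rfloor$, and
$$U_j=\exp\big(t(Y_{j\ell}-Y_{(j-1)\ell})-\ell c(t)\big),\qquad V_j=U_j-\delta .$$
We take $\ell\ge n_0$ so large that $J\delta\ge1/(6A^3)$. If $V_1<0$ then $|Y_\ell/\ell+\mu|\ge(\lambda_1-\lambda_0)/\wb$. So by Lemma \ref{var},
$$p:=\P(V_1<0)\le C\ell^{-2/3}.$$

\emph{Products of the $V_j$.} Let $f\in\FF_{\le(j-1)\ell}$ and $g\in\FF_{>j\ell}$ be weights. The negative part of $V_j$ is at most $\delta\Id_{V_j<0}$, so $\E(fV_j^-g)\le\psi_1^2p\delta\,\E f\,\E g$. Also $\E(fg)\ge\frac34\E f\,\E g$ and $|V_j|=U_j-\delta+2V_j^-$. For large $\ell$ it follows that
$$\E(f|V_j|g)\le\E(fU_jg).$$
From now on $f\in\FF_{\le0}$ is a weight of mean one. Replace the $|V_i|$ by the $U_i$ one at a time, and use \eqref{quasi}. We get the first of the bounds
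\begin{equation}\label{absV}
\E(f|V_1\cdots V_j|)\le A,\qquad \E\big(f(V_1\cdots V_J)^-\big)\le J\psi_1^2p\delta A^2\le Cp .
\end{equation}
The second follows from the first, since $(V_1\cdots V_J)^-\le\sum_jV_j^-\prod_{i\ne j}|V_i|$. Next we have the identity
\begin{equation}\label{tel}
U_1\cdots U_j=V_1\cdots V_j+\delta\sum_{i=1}^jV_1\cdots V_{i-1}\,U_{i+1}\cdots U_j .
\end{equation}
The $i$-th block of increments is absent from the $i$-th term of the sum. Hence, for $0\le j\le J$,
\begin{equation}\label{lowV}
\E(fV_1\cdots V_j)\ge A^{-1}-\tfrac54A^2j\delta\ge(2A)^{-1}.
\end{equation}

\emph{Contraction.} Let $T=\exp(t(Y_{J\ell+n}-Y_{J\ell})-nc(t))$, and let $g\in\FF_{>J\ell+n}$ be a weight of mean one. Let $m_-$ and $m_+$ be the infimum and the supremum of $\E(hTg)/\E(hT)$ over non-zero weights $h\in\FF_{\le J\ell}$. Then $0\le m_-\le m_+\le A^2$ and $o:=m_+-m_-\le\omega_n$. Put $Z_-=T(g-m_-)$ and $Z_+=T(m_+-g)$. For every weight $h\in\FF_{\le J\ell}$,
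\begin{equation}\label{Zpos}
0\le\E(hZ_\pm)\le o\,\E(hT)\le A\,o\,\E h .
\end{equation}
Also $\E(U_{i+1}\cdots U_J|Z_\pm|)\le A+A^3$, by \eqref{quasi}.

Multiply \eqref{tel}, with $j=J$, by $fZ_\pm$ and take expectations. By \eqref{Zpos} and \eqref{absV}, the first term on the right is at least $-Cpo$. In the $i$-th term of the sum, factorize across the absent block; the error is at most $C\delta\Psi_X(\ell+1)$. The second factor is non-negative by \eqref{Zpos}, so \eqref{lowV} gives
\begin{equation}\label{minor}
\E(fU_1\cdots U_JZ_\pm)\ge\frac{\delta}{2A}\sum_{i=1}^J\E(U_{i+1}\cdots U_JZ_\pm)-Cpo-C\Psi_X(\ell+1).
\end{equation}
Let $m(f)=\E(fU_1\cdots U_JTg)/\E(fU_1\cdots U_JT)\in[m_-,m_+]$. The left side of \eqref{minor} is at most $A(m(f)-m_-)$ for $Z_-$, and at most $A(m_+-m(f))$ for $Z_+$. Add the inequalities for $(f,Z_-)$ and for $(f',Z_+)$. Since $Z_-+Z_+=oT$ and $\E(U_{i+1}\cdots U_JT)\ge A^{-1}$,
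$$A\big(o-m(f')+m(f)\big)\ge\frac{J\delta}{2A^2}\,o-Cpo-C\Psi_X(\ell+1).$$
Therefore
$$m(f')-m(f)\le\Big(1-\frac1{12A^6}+Cp\Big)o+C\Psi_X(\ell+1).$$
Take the supremum over $f,f',g$. As $J\ell\le\lfloor\ell e^{\lambda_1\ell}\rfloor$, the lemma holds with $\kappa=1/(24A^6)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{biasP}]
The last assertion follows from \eqref{quasi}. Choose $\lambda<\lambda_0<\lambda_1<\lambda_2$. For $t\le w^d$ we have $t\mu+c(t)\le\lambda$. Since $\mu\le B$ and $c$ is $C$-Lipschitz, there is $s_0$ such that $t\mu+c(t)\le\lambda_0$ in the stated range of $t$.

Put $x_\ell=\exp(-re^{-\lambda_2\ell})$. Let $\Psi^*(\ell_0)=1$, $\Psi^*(\ell)=\Psi_X(\ell)$ for $\ell>\ell_0$, and $\Omega=\sup_{\ell\ge\ell_0}\Psi^*(\ell)x_\ell$. Let $\ell^*$ be the least $\ell\ge\ell_0$ with $x_\ell\ge1/e$. Start from $n=n_0$. For $\ell=\ell_0,\dots,\ell^*-1$ in turn, apply Lemma \ref{step} with this $\ell$ exactly $\lceil2re^{-\lambda_2\ell}/\kappa\rceil$ times. For large $\ell_0$, the index $n$ increases in total by at most
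$$\frac{3r}\kappa\sum_{\ell\ge\ell_0}\ell e^{-(\lambda_2-\lambda_1)\ell}\le\frac r2 ,$$
so it stays at most $r$. Let $\omega^{(\ell)}$ be the value of $\omega_n$ before stage $\ell$. For a constant $C_1\ge A^2$,
$$\omega^{(\ell_0)}\le C_1,\qquad\omega^{(\ell+1)}\le x_\ell^2\,\omega^{(\ell)}+C_1\Psi^*(\ell+1).$$
Since $x_\ell+x_\ell^2\le1$ for $\ell<\ell^*$, induction gives $\omega^{(\ell)}\le C_1(\Psi^*(\ell)+\Omega)$. Hence $\omega_r\le\omega^{(\ell^*)}\le C_1(e+1)\Omega$.

In the definition of $\omega_r$, take $f=e^{t(X_{1-i}+\dots+X_0)}/M_i$, $f'=1$ and $g=e^{t(Y_{r+j}-Y_r)}/M_j$. Both ratios are at least $A^{-2}$, so the supremum in \eqref{cross} is at most $A^2\omega_r$. This completes the proof.
\end{proof}

\subsection{Super mixing processes}
For $x>0$ let
$$\sigma(x)=\sum_{k\ge1}\frac1{x+G(k)}\in(0,\infty].$$
The next bound quantifies the approximate subadditivity argument of \cite{BD} and \cite[Section 2.3]{CMM}.

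\begin{prop}\label{biasW}
Assume $\sum1/G(k)<\infty$. Then $|c_r(t)-c(t)|\le Ct\,\sigma(r)$ for $X\in\WW$, $r\ge1$ and $t\in[0,\wb]$. The same bound holds for $c_r^*$, and \eqref{neg} holds.
\end{prop}

\begin{proof}
Let $k=k(n)$ be the least integer with $G(k)\ge C_1n$, for a large constant $C_1$. Put $f=e^{tY_n}$ and $g=e^{t(Y_{2n+k}-Y_{n+k})}$. As functions on $[-B,B]^n$ they are bounded by $e^{tBn}$ and have Lipschitz constant $te^{tBn}$. Since $M_n\ge e^{-tBn}$,
$$\big|\E(fg)/M_n^2-1\big|\le2nt\Delta e^{(4\wb B-C_1)n}\le\min(t,1/2).$$
Also $|\log(fg)-tY_{2n}|\le2tBk$. So $|c_{2n}-c_n|\le Ct\,k(n)/n$. Now $k(n)=1+\#\{i:G(i)<C_1n\}$, and therefore
$$\sum_{j\ge0}\frac{k(2^jr)}{2^jr}\le\frac2r+\sum_{i\ge1}\frac2{\max(r,G(i)/C_1)}\le C\sigma(r).$$
This proves the bounds for $c_r$ and $c_r^*$. Fix $r$ such that $|c_r(t)-c(t)|\le\mu_0t/4$. Hoeffding's lemma gives $c_r(t)\le-\mu_0t+rB^2t^2/2$, and \eqref{neg} follows.
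\end{proof}

\subsection{Bernoulli shifts}
The next estimate is of the kind known for transfer operators with summable variations, see \cite{BFG}. We give a direct proof.

\begin{prop}\label{biasB}
For $X\in\BB$ and $t\in[0,\wb]$ we have $|c_r^*(t)-c(t)|\le Cr^{-a}$, and \eqref{neg} holds.
\end{prop}

\begin{proof}
Let $\bar d_k=\sum_{j>k}d_j$. Let $\varphi_n(x)$ be the expectation of $e^{tY_n}$ when $(\xi_0,\xi_{-1},\dots)$ is fixed at $x$. If the first $k\ge0$ coordinates of $x$ and $x'$ agree, then changing $x$ to $x'$ changes $Y_n$ by at most $\bar d_k$, and so changes $\log\varphi_n$ by at most $t\bar d_k$. With $k=0$ we get $|\log M_{n+m}-\log M_n-\log M_m|\le t\bar d_0$. Thus $|c_n-c|\le t\bar d_0/n$, and \eqref{neg} follows as above.

Fix $j\ge1$. Put $\Gamma_n=e^{-jc(t)}\varphi_{n+j}/\varphi_n$ and $o_n=\sup\Gamma_n-\inf\Gamma_n$. Then $C^{-1}\le\Gamma_n\le C$, and $|\Gamma_n(x)-\Gamma_n(x')|\le C\bar d_k$ for $x,x'$ as above. The number $\Gamma_{n+k}(x)$ is the mean of $\Gamma_n(y,x)$, where $y=(\xi_k,\dots,\xi_1)$ is given the density
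$$p_x(y)=e^{tY_k(y,x)}\varphi_n(y,x)/\varphi_{n+k}(x)$$
with respect to its own law. For all $x,x'$ we have $p_x\ge\kappa p_{x'}$, with a constant $\kappa\in(0,1)$. Hence $o_{n+k}\le(1-\kappa)o_n+C\bar d_k$.

Fix $s$ with $(1-\kappa)^s\le3^{1-a}/2$. Going from $\lfloor n/2\rfloor$ to $n$ in $s$ nearly equal steps gives
$$o_n\le\tfrac123^{1-a}\,o_{\lfloor n/2\rfloor}+Cn^{1-a}\qquad(n\ge4s).$$
By induction $o_n\le Cn^{1-a}$, uniformly in $j$. Both ratios in \eqref{cross} are weighted means of $e^{jc(t)}\Gamma_r$, which gives the result.
\end{proof}

\section{Estimation}\label{est}

\subsection{Definition of the estimator}
From $X_1,\dots,X_N$ we compute
$$\widehat M_n(t)=\frac1{N-n+1}\sum_{i=0}^{N-n}e^{t(Y_{i+n}-Y_i)} .$$
With $r=\lfloor b\log N\rfloor$, the estimator is
$$\widehat w=\max\big\{t\in[0,\wb]\ :\ \widehat M_{2r}(t)\le\widehat M_r(t)\big\}.$$
This set is closed and contains $0$. The constant $b$ is any fixed number in $(0,b_0]$, with $b_0$ as in the next lemma. In particular $\widehat w$ does not use the speed at which the dependence decays. Put $\widehat c=r^{-1}\log(\widehat M_{2r}/\widehat M_r)$.

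\begin{lem}\label{fluct}
There is $b_0>0$, depending only on $B,\wb$ and, for $\PP$, on $K$ and $\Psi(1)$, such that in each of the three models
$$\P\Big(\sup_{0\le t\le\wb}|\widehat c(t)-c_r^*(t)|>4N^{-1/8}\Big)\le CN^{-1/8}.$$
\end{lem}

\begin{proof}
Let $n\in\{r,2r\}$. Below, $C_1$ denotes constants that depend only on the listed parameters. The derivative $\widehat M_n'(t)$ is the empirical mean of the shifts of $\zeta=Y_ne^{tY_n}$.

In $\PP$ we have $Y_n\ge-nB$ and $M_n(3\wb)\le(\psi_1K)^n$. So $\|\zeta\|_2\le C_1^n$, and Lemma \ref{var} applies. In $\WW$ and $\BB$, the supremum and the Lipschitz constant of $\zeta$ are at most $C_1^n$, and $\sum_k\eps_X(k)\le C$; we sum the covariances. In all cases $\E|\widehat M_n'(t)-M_n'(t)|\le CC_1^nN^{-1/3}$.

Integrate over $t$, using $\widehat M_n(0)=M_n(0)$ and $M_n\ge e^{-\wb Bn}$. For $b_0$ small enough,
$$\E\sup_{0\le t\le\wb}\big|\widehat M_n(t)/M_n(t)-1\big|\le CC_1^nN^{-1/3}\le CN^{-1/4}.$$
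Markov's inequality at the level $N^{-1/8}$ ends the proof.
\end{proof}

\subsection{Main results}
Write $\widehat\RR_N(\mathcal C)=\sup_{X\in\mathcal C}\E|\widehat w-w^d|$. In the three theorems, Condition (I) is used only for the lower bounds.

\begin{theo}\label{thP}
Assume that $\PP$ satisfies {\rm(I)}, and let $0<\lambda'<\lambda<\lambda''$. For large $N$,
$$C^{-1}\rho_N(\lambda')\le\RR_N(\PP)\le\widehat\RR_N(\PP)\le C\rho_N(\lambda''),$$
where $\rho_N(x)=(\log N)^{-1}\sup_{\ell\ge1}\Psi(\ell)N^{-e^{-x\ell}}$. Moreover there is $q_0$ such that, for each fixed $q\ge q_0$ and large $N$,
$$N^{-e^{-\lambda'q}}\le\RR_N(\PP_q)\le\widehat\RR_N(\PP_q)\le N^{-e^{-\lambda''q}} .$$
\end{theo}

\begin{theo}\label{thW}
Assume that $\WW$ satisfies {\rm(I)}. Then $\RR_N(\WW)$ and $\widehat\RR_N(\WW)$ are both of the exact order
$$\min\Big\{1,\ \sum_{k\ge1}\frac1{\log N+G(k)}\Big\}.$$
\end{theo}

\begin{theo}\label{thB}
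Assume that $\BB$ satisfies {\rm(I)}. Then $\RR_N(\BB)$ and $\widehat\RR_N(\BB)$ are both of the exact order $(\log N)^{-a}$.
\end{theo}

\begin{rem}
The lower bounds in Theorems \ref{thP} and \ref{thW} compare two sequences with the same marginal law. They therefore remain true when this law is known and equal to the one in (I).
\end{rem}

\subsection{Upper bounds}
\begin{proof}[Proof of the upper bounds in Theorems \ref{thP}, \ref{thW} and \ref{thB}]
In $\WW$ we may assume $\sum1/G(k)<\infty$, because the error never exceeds $\wb$. Then \eqref{neg} holds in all three models. By convexity, with $\gamma=c_0/(2\wb)$,
\begin{align*}
c(w^d+s)&\ge\gamma s&&\text{for }0\le s\le\wb-w^d,\\
c(w^d-s)&\le-\gamma s&&\text{for }0\le s\le t_0/2 .
\end{align*}
Let $e_N$ be $4N^{-1/8}$ plus the bound on $|c_r^*-c|$ given by Proposition \ref{biasP}, \ref{biasW} or \ref{biasB}. It tends to $0$ uniformly. Put $s=2e_N/\gamma$.

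Outside the exceptional event of Lemma \ref{fluct}, and for large $N$, we have $\widehat c(w^d-s)<0$ and $\widehat c(t)>0$ for $w^d+s\le t\le\wb$. (In $\PP$, for $t>w^d+s_0$, use the bound $C/r$.) So $|\widehat w-w^d|\le s$ there, and
$$\E|\widehat w-w^d|\le Ce_N .$$
This settles $\BB$. It also settles $\WW$, because $\sigma(r)\le C\sigma(\log N)$ and $\sigma(\log N)\ge1/(\log N+G(1))$.

For $\PP$, take $\lambda_2\in(\lambda,\lambda'')$. Take $\ell_0$ so large that $e^{-\lambda''\ell_0}<1/8$ and $\frac b2e^{-\lambda_2\ell}\ge e^{-\lambda''\ell}$ for all $\ell\ge\ell_0$. Then
$$e_N\le\frac C{\log N}\Big(N^{-e^{-\lambda''\ell_0}}+\sup_{\ell>\ell_0}\Psi_X(\ell)N^{-e^{-\lambda''\ell}}\Big).$$
Since $\Psi(\ell_0)>0$, this is at most $C\rho_N(\lambda'')$. On $\PP_q$ with $q\ge\ell_0$, it is at most $CN^{-e^{-\lambda''q}}/\log N$.
\end{proof}

\begin{rem}
Proposition \ref{biasW} also bounds $c_r-c$. The same proof therefore shows that the block estimator of \cite{DLORT,CMM}, truncated to $[0,\wb]$ and used with $r=\lfloor b\log N\rfloor$ for small $b$, has the optimal order on $\WW$.
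\end{rem}

\subsection{Perturbations of an independent sequence}
Until the end of Section \ref{est}, $\P$ and $\E$ refer to the i.i.d.\ sequence in (I). Let $F$ be its marginal law and $w=w^i$. Let $\Q$ be the product law with marginal $e^{wx}F(dx)$. This marginal has a positive mean, by strict convexity of $M_1$. We use Le Cam's two-point argument in the following form.

\begin{lem}\label{two}
Let $\widetilde X$ be stationary and finitely dependent, and satisfy the conditions that the model puts on the marginal law and on the dependence. Then its limit function $\widetilde c$ exists. Assume that $\widetilde c(w)\ge\pi>0$, and that the law of $(\widetilde X_1,\dots,\widetilde X_N)$ is at $L^1$ distance at most $1$ from $F^{\otimes N}$. Then $\widetilde X$ belongs to the model, and every estimator has risk at least $\pi/C$ at one of the two sequences.
\end{lem}

\begin{proof}
For $\PP$, Lemma \ref{apriori} shows that $\widetilde c$ exists and is $C$-Lipschitz. In the bounded models, finite dependence makes the moment generating functions submultiplicative up to a constant factor, so $\widetilde c$ exists; it is $B$-Lipschitz. By \eqref{holder}, with $k$ beyond the range of dependence, $\widetilde c(t)<0$ for small $t>0$. So $\widetilde c$ has a zero $\widetilde w\in(0,w-\pi/C]$, and $\widetilde X$ is in the model. The laws of the two samples have a common part of mass at least $1/2$. Hence the two risks add up to at least $(w-\widetilde w)/2$.
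\end{proof}

We build $\widetilde X$ from sums over families of disjoint intervals. Such sums appear in the theory of Boolean cumulants \cite{SW} and as partition functions of hard-core gases with signed activities. The ratio inductions by which we prove positivity are modelled on \cite{Sh,SS}.

Let $2\le L_1<\dots<L_J$ be integers, and let $h_j$ be a bounded measurable function on $\R^{L_j}$. A \emph{rod} is an interval $I\subset\Z$ with $L_j$ elements for some $j$, and we put $h_I=h_j((x_i)_{i\in I})$. For a finite interval $\Lambda$, define
$$f_\Lambda=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}h_I ,$$
where $\mathcal I$ runs over the families of pairwise disjoint rods in $\Lambda$. The empty family contributes $1$. Sorting the families by the rod that joins $y$ to $y+1$, if there is one, gives
\begin{equation}\label{cut}
f_{[m,n]}=f_{[m,y]}f_{(y,n]}+\sum_{\{y,y+1\}\subset I\subset[m,n]}f_{[m,\min I)}\,h_I\,f_{(\max I,n]} .
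\end{equation}

\begin{lem}\label{rods}
Assume that all $f_\Lambda$ are non-negative. Assume also that, for some $e_j\le L_j/2$, the $F$-integral of $h_j$ over its first $e_j$ variables is zero, and so is the integral over its last $e_j$ variables. Let $\bar e=\max e_j-1$.

Then each $f_\Lambda$ is a probability density with respect to $\P$. There is a stationary sequence $\widetilde X$, with marginal $F$, whose law on $[m,n]$ is the marginal of $f_\Lambda\,d\P$ for every $\Lambda\supset[m-\bar e,n+\bar e]$. Its law on $[1,N]$ is at $L^1$ distance at most $\sum_j(N+L_j)\E|h_j|$ from $F^{\otimes N}$. Finally, $z_n=\E_\Q f_{[1,n]}$ satisfies $z_0=1$ and
\begin{equation}\label{ren}
z_n=z_{n-1}+\sum_{j:\,L_j\le n}\nu_jz_{n-L_j},\qquad\nu_j=\E_\Q h_j .
\end{equation}
\end{lem}

\begin{proof}
The term of a non-empty family vanishes when we integrate over either end of one of its rods. So $\E f_\Lambda=1$. One of the two ends avoids any given site, so the marginals are $F$. If a site is added to $\Lambda\supset[m-\bar e,n+\bar e]$, every new term contains a rod with an end outside $[m,n]$. The marginal on $[m,n]$ is thus unchanged, and Kolmogorov's theorem gives $\widetilde X$.

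Sorting the families by their last rod gives
$$f_\Lambda-1=\sum_{I\subset\Lambda}f_{\Lambda\cap(-\infty,\min I)}\,h_I .$$
The term of $I$ has $L^1$ norm $\E|h_I|$. It contributes nothing to the marginal on $[1,N]$ unless $I$ meets $[1,N]$. This gives the bound on the distance. Equation \eqref{ren} follows from \eqref{cut} with $y=n-1$.
\end{proof}

\subsection{Lower bound for $\Psi$-mixing processes}
\begin{proof}[Proof of the lower bounds in Theorem \ref{thP}]
Since $w\mu=\lambda$, we can choose $\mu'\in(0,\mu)$ and an integer $s\ge1$ with $w\mu's/(s+1)>\lambda'$. We shall find $\ell_0$ such that, for large $N$ and $\ell_0\le\ell\le\log N$,
\begin{equation}\label{goal}
\RR_N(\PP_\ell)\ge\frac{\Psi(\ell)\,N^{-e^{-\lambda'\ell}}}{C\log N},
\end{equation}
with $C$ independent of $\ell$.

\emph{The perturbation.} Let $k=\lfloor\ell/(s+1)\rfloor$. Call a word of $k$ increments \emph{calm} if its sum is at most $-\mu'k$. Let $p$ and $p'$ be the probabilities of this event under $\P$ and $\Q$. By Chernoff's bound and by the definition of $\Q$, there is $c_1>0$ with
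$$1-p\le e^{-c_1k},\qquad p'/p\le e^{-w\mu'k}.$$
Let $n=s\lceil4\log N/(c_1k)\rceil$ and $L=nk+2$, so that $L\le C\log N$. Define
$$\Pi_n(t_1,\dots,t_n)=\sum_y\ \prod_{i:\,y_i=1}t_i\prod_{i:\,y_i=0}(1-t_i),$$
where $y$ runs over the elements of $\{0,1\}^n$ without $s$ consecutive ones. This polynomial is affine in each variable. It vanishes whenever $s$ consecutive variables equal $1$.

Cut $(x_2,\dots,x_{L-1})$ into $n$ words of length $k$, and let $\chi_i$ be the indicator that the $i$-th word is calm. Put $v(x)=\Id_{x>0}-\P(X_1>0)$, so that $\E v(X_1)=0$ and $\E_\Q v(X_1)>0$. We use one rod length $L$, with
$$h=\epsilon\,v(x_1)\,\Pi_n(\chi_1/p,\dots,\chi_n/p)\,v(x_L),\qquad\epsilon=\frac{\min(1,\Psi(\ell))}{4L}.$$
The $F$-integral of $h$ over $x_1$, or over $x_L$, is zero. So is its integral over any $\ell$ consecutive variables among the others. Indeed these contain $s$ consecutive words, and integrating over a word replaces $\chi_i/p$ by $1$.

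\emph{The mean of $h$ under $\Q$.} The number $\Pi_n(p'/p,\dots,p'/p)$ is the probability that $n$ independent trials, with success probability $p'/p$, contain no run of $s$ successes. Decreasing events are positively correlated under a product measure \cite{Har}. So this probability is at least
$$\big(1-e^{-w\mu'ks}\big)^n\ge\exp\big(-2ne^{-w\mu'ks}\big)\ge N^{-e^{-\lambda'\ell}}$$
for $\ell\ge\ell_0$, by the choice of $\mu'$ and $s$ and because $n\le C\log N$. Hence
\begin{equation}\label{nu}
\nu:=\E_\Q h\ge C^{-1}\epsilon\,N^{-e^{-\lambda'\ell}} .
\end{equation}

\emph{The size of $h$ under $\P$.} Let $\tau=p^{-s}-1$. For $\ell\ge\ell_0$ we have $\tau+s(1-p)\le e^{-c_1k/2}$. Put $u_m=\Pi_m(1/p,\dots,1/p)$, so that $u_m=1$ for $0\le m<s$. For $m\ge s$, sorting $y$ by its first zero gives
$$u_m=(1-1/p)\sum_{j=0}^{s-1}p^{-j}u_{m-j-1}.$$
The absolute values of the coefficients add up to $\tau$, so $|u_m|\le\tau^{\lfloor m/s\rfloor}$.

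If $\chi_i=0$, only the terms with $y_i=0$ survive in $\Pi_n(\chi/p)$. Thus $\Pi_n(\chi/p)$ is the product of the $u_m$ over the lengths $m$ of the maximal runs of calm words. Split the $n$ words into $n/s$ consecutive groups of $s$. A run of length $m$ contains at most $\lfloor m/s\rfloor$ groups. So $|\Pi_n(\chi/p)|\le\tau^S$, where $S$ is the number of groups made only of calm words. It follows that
\begin{equation}\label{small}
|h|\le\epsilon,\qquad\E|h|\le\big(\tau+s(1-p)\big)^{n/s}\le N^{-2}.
\end{equation}

\emph{Positivity and mixing.} Let $\Lambda'$ be $\Lambda$ with one end site removed. We claim that $f_{\Lambda'}>0$ and $|f_\Lambda/f_{\Lambda'}-1|\le2\epsilon$. This is clear if $|\Lambda|<L$. Otherwise $f_\Lambda=f_{\Lambda'}+h_If_{\Lambda\setminus I}$, where $I$ is the rod at that end. By induction on $|\Lambda|$ we have $0<f_{\Lambda\setminus I}\le(1-2\epsilon)^{-L}f_{\Lambda'}\le2f_{\Lambda'}$, which proves the claim.

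So Lemma \ref{rods} applies with $\bar e=0$, and $f_\Lambda$ is the density of $(\widetilde X_i)_{i\in\Lambda}$. Removing at most $L$ sites from one end of $\Lambda$ at most doubles $f_\Lambda$. By \eqref{cut}, for $m\le0<m'$,
$$\left|\frac{f_{[m,m']}}{f_{[m,0]}f_{[1,m']}}-1\right|\le4L\epsilon\le\Psi(\ell).$$
Hence $\Psi_{\widetilde X}(i)\le\Psi_{\widetilde X}(1)\le\Psi(\ell)\le\Psi(i)$ for $i\le\ell$.

Now let $m'>\ell$ and integrate $f_{[m,m']}$ over $x_1,\dots,x_\ell$. A rod that meets $[1,\ell]$ either has an end site there or contains $[1,\ell]$ in its interior. In both cases every term with this rod vanishes. What remains is $f_{[m,0]}f_{(\ell,m']}$. So $\widetilde X$ is $\ell$-dependent, and $\Psi_{\widetilde X}\le\Psi$.

\emph{Conclusion.} Here $z_m$ is the moment generating function of $\widetilde X_1+\dots+\widetilde X_m$ at $w$. Let $\pi>0$ solve $e^{-\pi}+\nu e^{-L\pi}=1$. By \eqref{ren} and induction, $z_m\ge e^{\pi(m-L)}$, so $\widetilde c(w)\ge\pi$. Since $\pi\ge1-e^{-\pi}=\nu e^{-L\pi}$ and $\nu L\le1/4$, we have $\pi\ge\nu/2$. By \eqref{small}, the $L^1$ distance between the two samples is at most $(N+L)N^{-2}\le1$. Lemma \ref{two} and \eqref{nu} now give \eqref{goal}.

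In the supremum that defines $\rho_N(\lambda')$, the terms with $\ell<\ell_0$ are at most a constant times the term $\ell_0$. The terms with $\ell>\log N$ are at most twice the term $\lfloor\log N\rfloor$, for large $N$. So \eqref{goal} gives the lower bound for $\PP$. For $\PP_q$, apply \eqref{goal} with $\ell=q$ and with $\lambda'$ replaced by a number in $(\lambda',\lambda)$.
\end{proof}

\subsection{Lower bound for weakly dependent processes}
Weak dependence limits only absolute errors. The perturbation may therefore be very large on rare words, and we can add up the effects of many scales.

\begin{proof}[Proof of the lower bound in Theorem \ref{thW}]
Throughout, $N$ is large. By Hoeffding's inequality there is $c_1>0$ such that $\P(Y_k>0)$ and $\Q(Y_k\le0)$ are at most $e^{-2c_1k}$ for all $k$.

\emph{The scales.} Let $\ell_1$ be the least power of two with $G(\ell_1)\ge\log N$, and let $\ell_j=2^{j-1}\ell_1$. Let $L_j$ be the least power of two with $L_j\ge C_0G(\ell_j)$, where $C_0=\max(8/G(1),8D/c_1)$. The assumptions on $G$ give
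$$L_j\ge8\ell_j,\qquad2L_j\le L_{j+1}\le2DL_j .$$
Also $\ell_1\to\infty$, and $L_1$ is bounded by a fixed power of $\ell_1$. Put $s_j=\sum_{i\le j}\ell_i/L_i$. Since $G(\ell_1)\le D\log N$,
$$\sigma(\log N)\le\frac{\ell_1}{\log N}+\sum_{j\ge1}\frac{\ell_j}{G(\ell_j)}\le Cs_\infty .$$
Each term of $s_\infty$ is at most $1/8$. So we can choose a finite $J$ with $\frac12\min(1,s_\infty)\le s_J\le1$.

\emph{The perturbation.} Cut a word of length $\ell_j$ into pieces of length $\ell_1$. Call it \emph{high} if all pieces have a positive sum, and \emph{low} if none has. Let $u_j=\Id_{\rm high}-\theta_j\Id_{\rm low}$, where $\theta_j=\P({\rm high})/\P({\rm low})$. Then
$$\E u_j=0,\qquad\theta_j\le e^{-c_1\ell_j},\qquad\E|u_j|\le e^{-c_1\ell_j},$$
and
$$\E_\Q u_j\ge\big(1-2e^{-2c_1\ell_1}\big)^{\ell_j/\ell_1}\ge\exp\big(-\ell_je^{-c_1\ell_1}\big).$$
Put $\kappa=c_1/8$ and $W_j=e^{\kappa s_jL_j}$. For $j\le J$, cut $(x_1,\dots,x_{L_j})$ into words of length $\ell_j$, and let $h_j$ be $W_j$ times the product of the values of $u_j$ on these words. Since $1/L_1\le s_j\le1$,
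\begin{equation}\label{hj}
\E|h_j|\le e^{-c_1L_j/2},\qquad\nu_j=\E_\Q h_j\ge e^{\kappa s_jL_j/2}.
\end{equation}

\emph{Positivity.} Fix $x$ and write $f_n=f_{[1,n]}$. Then
$$f_n=f_{n-1}+\sum_{j:\,L_j\le n}h_{(n-L_j,n]}\,f_{n-L_j}.$$
Let $f_n^+$ be the same expression without the terms in which $h<0$. Put $\eta=\sum_je^{-c_1\ell_j/2}$, so that $\eta L_1\to0$ as $N\to\infty$. We prove by induction that
\begin{equation}\label{ind}
f_n\ge(1-\eta)f_n^+>0 .
\end{equation}

Assume \eqref{ind} for smaller indices, so that $f_n^+\ge f_{n-1}>0$. Let $I=(n-L_j,n]$ be a rod with $h_I<0$. Its words of length $\ell_j$ are all high or low. If $m\ge1$ of them are low, then $|h_I|=W_j\theta_j^m$.

For each $i\le j$, cut $I$ into intervals of length $L_i$, called $i$-cells. A cell is \emph{spoiled} if it meets one of the $m$ low words. Let $n_i$ be the number of spoiled $i$-cells. All lengths are powers of two, so $n_i\le m\max(1,\ell_j/L_i)$. Hence
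\begin{equation}\label{spoil}
\sum_{i\le j}n_i\ell_i\le m(2\ell_j+s_j\ell_j)\le3m\ell_j .
\end{equation}
Partition $I$ into its maximal unspoiled cells and the single sites of its spoiled $1$-cells. There are at most $2D\sum n_i+L_1n_1\le(6D+3L_1)m\ell_j$ parts. Give the value $1$ to a single site and the value $W_i$ to an unspoiled $i$-cell. All words of length $\ell_i$ in such a cell are high, so $W_i$ is exactly the value of $h$ on it.

The logarithm $\kappa s_iL_i$ of $W_i$ is the sum of $\kappa\ell_{i'}$ over all $i'$-cells, $i'\le i$, contained in a given $i$-cell. Each unspoiled cell lies in exactly one maximal unspoiled cell. By \eqref{spoil}, the product of the values of the parts is therefore
$$W_j\exp\Big(-\kappa\sum_{i\le j}n_i\ell_i\Big)\ge W_je^{-3\kappa m\ell_j}.$$
If $(y,y']$ is a part with value $W$, then $f_{y'}^+\ge Wf_y$. Chain these inequalities along $I$, using \eqref{ind} at the intermediate points. As $(1-\eta)^{6D+3L_1}\ge e^{-\kappa}$, we obtain $f_n^+\ge W_je^{-4\kappa m\ell_j}f_{n-L_j}$. Thus
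$$|h_I|\,f_{n-L_j}\le\theta_j^me^{4\kappa m\ell_j}f_n^+\le e^{-c_1\ell_j/2}f_n^+ .$$
Summing over $j$ proves \eqref{ind}. So Lemma \ref{rods} applies, with $e_j=\ell_j$, and gives $\widetilde X$.

\emph{Dependence.} Let $k\ge1$. Use \eqref{cut} on a large interval with $y=\lfloor k/2\rfloor$, and integrate over $x_1,\dots,x_{k-1}$. The first term gives a product probability measure. Consider a rod of length $L_j$ in the sum. If $2\ell_j\le k$, its word containing $y$ lies in $[1,k-1]$, and its term vanishes. Otherwise $G(k)\le DG(\ell_j)\le c_1L_j/8$. By \eqref{hj}, the remaining terms have total $L^1$ norm at most
$$\sum_{j\le J:\,2\ell_j>k}L_je^{-c_1L_j/2}\le\delta_Ne^{-G(k)},\qquad\delta_N=\sum_{L\ge L_1}Le^{-3c_1L/8}\longrightarrow0 .$$
The joint law of $(\widetilde X_i)_{i\le0}$ and $(\widetilde X_i)_{i\ge k}$ is then at $L^1$ distance at most $3\delta_Ne^{-G(k)}$ from the product of its marginals. For $k\ge2\ell_J$ the distance is zero. A function $g$ on $[-B,B]^v$ satisfies $|g-g(0)|\le Bv\lip(g)$. Hence $\eps_{\widetilde X}(k)\le3B\delta_Ne^{-G(k)}\le\Delta e^{-G(k)}$.

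\emph{Conclusion.} Since $c_1L_1\ge8\log N$, we have $\sum_j(N+L_j)e^{-c_1L_j/2}\le1$. The increments are bounded, so the moment generating function of $\widetilde X_1+\dots+\widetilde X_n$ at $w$ is at least $e^{-2wB\bar e}z_{n+2\bar e}$. By \eqref{ren}, $z_{iL_J}\ge\nu_J^i$ for all $i$. With \eqref{hj} this gives
$$\widetilde c(w)\ge\kappa s_J/2\ge C^{-1}\min(1,\sigma(\log N)),$$
and Lemma \ref{two} ends the proof.
\end{proof}

\begin{rem}
The construction bounds the $\beta$-mixing coefficients of $\widetilde X$. Also $\eps_X\le4B\alpha_X\le4B\beta_X$ when $|X_1|\le B$. So Theorem \ref{thW} remains true if the $\alpha$- or $\beta$-mixing coefficients replace $\eps_X$ in the definition of $\WW$.
\end{rem}

\subsection{Lower bound for Bernoulli shifts}
\begin{proof}[Proof of the lower bound in Theorem \ref{thB}]
Let $(\xi_n)$ be i.i.d.\ with law $F$ on $[-B,B]$, and let $c_1$ be as in the previous proof. Put $L=\lceil c_1^{-1}\log N\rceil$, $\tau=\Delta L^{-a}/(2B)$ and
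$$\widetilde X_n=\xi_n+\tau(B-\xi_n)\Id_{\{\xi_{n-1}+\dots+\xi_{n-L}>0\}} .$$
For large $N$ this sequence has values in $[-B,B]$ and mean at most $-\mu_0$. It has $d_k\le\Delta L^{-a}$ for $1\le k\le L$, and $d_k=0$ for $k>L$. It coincides with $\xi$ on $[1,N]$ with probability at least $1-Ne^{-2c_1L}\ge1-1/N$. Changing the law of $\xi_1,\dots,\xi_n$ to $\Q$ and applying Jensen's inequality gives
$$\widetilde c(w)\ge w\tau\,\E_\Q(B-\xi_1)\,\Q(\xi_1+\dots+\xi_L>0)\ge C^{-1}(\log N)^{-a}.$$
We conclude by Lemma \ref{two}.
\end{proof}

\section{Examples}\label{ex}

\subsection{Some speeds of mixing}
Under Condition (I), the three theorems give the following rates, where $\kappa>0$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|l|}
\hline
Model&Dependence bound&Minimax risk\\
\hline
$\PP$&$\Psi(k)\asymp k^{-\kappa}$&$\asymp(\log N)^{-1}(\log\log N)^{-\kappa}$\\
$\PP$&$\Psi(k)\asymp e^{-\kappa k}$&$(\log N)^{-1-\kappa/\lambda+o(1)}$\\
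$\PP$&$\Psi(k)\asymp\exp(-e^{\kappa k})$&$\exp\big(-(\log N)^{\kappa/(\kappa+\lambda)+o(1)}\big)$\\
\hline
$\WW$&$G(k)=\kappa k$&$\asymp1$\\
$\WW$&$G(k)=\kappa k\log^\beta(k+1)$, $\beta>1$&$\asymp(\log\log N)^{1-\beta}$\\
$\WW$&$G(k)=\kappa k^\beta$, $\beta>1$&$\asymp(\log N)^{-1+1/\beta}$\\
\hline
$\BB$&$d_k\le\Delta k^{-a}$, $a>1$&$\asymp(\log N)^{-a}$\\
\hline
\end{tabular}
\end{center}
The fourth line is the dependence hypothesis of the consistency theorem of \cite{CMM}, which thus has no uniform version. The fifth line is their super mixing condition.

\subsection{Polynomial rates}
For each fixed $\ell$ we have $\rho_N(\lambda')\ge\Psi(\ell)N^{-e^{-\lambda'\ell}}/\log N$. So, under (I), $N^\delta\RR_N(\PP)\to\infty$ for every $\delta>0$, however fast the positive bound $\Psi$ decreases. On $\PP_q$ the rate is polynomial, but its exponent is only $e^{-(\lambda+o(1))q}$ as $q\to\infty$. These statements concern the worst case over a model. They do not exclude faster rates for individual processes or in parametric families.

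\subsection{Ruin probabilities}
The same rates tell us for which reserves the ruin probability itself can be estimated.

\begin{coro}
For $X\in\PP$ and $u>0$ we have $C^{-1}\le e^{w^du}\,\P(R_u)\le C$. Consequently
$$\Big|\inf_T\sup_{X\in\PP}\E\big|T(X_1,\dots,X_N)-\log\P(R_u)\big|-u\,\RR_N(\PP)\Big|\le C .$$
\end{coro}

\begin{proof}
Write $w=w^d>t_0$, and let $\tau$ be the time of ruin. We have $\E(e^{wY_n};\tau>n)\le e^{(w-t_0)u}M_n(t_0)\to0$. Split $M_n(w)$ according to the value of $\tau$, apply \eqref{quasi} with $g=1$, and let $n\to\infty$. This gives
$$A^{-2}\le\E(e^{wY_\tau};\tau<\infty)\le A^2 ,$$
and so $\P(R_u)\le A^2e^{-wu}$.

For any real $v$, the walk thus visits $(v,v+1]$ with probability at most $A^2e^{-wv}$. Given the time of a first visit, another visit $n$ steps later has probability at most $\psi_1\P(Y_n>-1)\le Ce^{-c_0n}$. Hence $\sum_{n\ge0}\P(v<Y_n\le v+1)\le Ce^{-wv}$, and
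$$\E(e^{2wY_\tau};\tau<\infty)\le\psi_1K\sum_{n\ge0}\E(e^{2wY_n};Y_n\le u)\le Ce^{wu}.$$
By the Cauchy--Schwarz inequality, $A^{-4}\le Ce^{wu}\,\P(R_u)$. The second assertion follows, since $|\log\P(R_u)+uw^d|\le C$.
\end{proof}

So $\log\P(R_u)$ can be estimated with bounded mean error, uniformly on $\PP$, exactly for reserves $u=O(1/\RR_N(\PP))$. Under (I), with $\Psi(k)\asymp e^{-\kappa k}$, this threshold is $(\log N)^{1+\kappa/\lambda+o(1)}$.

\end{document}
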